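\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{example}{Example}

\newcommand{\etal}{\textit{et al. }}
\newcommand{\sintra}{s_{\mathrm{intra}}}
\newcommand{\Ex}{\mathbb{E}}

\begin{document}
\title{Inter-Flow Coding and Speedup in a Multicast Switch}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\boldmath The worst-case speedup of a multicast crossbar switch is studied when an input may code across its flows. Suppose that no input is oversubscribed and that every output has load at most $\eta\le 1$. With two or more inputs, intra-flow coding can require a speedup of $1+\eta/4$ or more. A scheme that uses only XORs is shown to need at most $1+2\eta^{3/2}$, for all such traffic and all switch sizes.

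For three or more inputs, with the number of outputs unrestricted, the exponent $3/2$ is shown to be optimal. A traffic pattern is given on which every zero-error frame-based code, linear or not, needs a speedup of at least $1+\eta^{3/2}/200$.

Inter-flow coding also lowers the worst case at full load, by a small constant. A speedup of $1.5819$ serves all admissible multicast traffic, whereas intra-flow coding needs at least $e/(e-1)=1.58197\ldots$ in the limit of large switches. The schemes are offline and use exponentially long frames.
\end{abstract}

\section{Introduction}
\IEEEPARstart{N}{etwork} coding lets a node transmit functions of the packets that it holds \cite{ahlswede}. When several flows share a network, a node can code each flow separately, or it can mix packets of different flows. The first option, \emph{intra-flow coding}, leads to rate regions described by linear programs. The second, \emph{inter-flow coding}, is much less understood.

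This paper compares the two options in an input-queued crossbar switch. In one configuration of the switch, an input sends a single packet to any set of outputs, and an output hears at most one input. Traffic is \emph{admissible} if no input or output is loaded beyond the line rate. All admissible unicast traffic can be served \cite{mckeown}, but this fails for multicast traffic \cite{marsan}. The fabric must then run faster than the lines, by a factor called the \emph{speedup}.

Kim, Sundararajan, M\'edard, Eryilmaz and K\"otter \cite{kim} determined what intra-flow coding achieves in this setting. The speedup needed for a rate vector is the fractional weighted chromatic number of its \emph{enhanced conflict graph}. For a $K\times N$ switch carrying unicasts and broadcasts, they bounded it by $\min(\frac{2K-1}{K},\frac{2N}{N+1})$; see also \cite{kimisit}. They remarked that inter-flow coding has a larger rate region, and left its study to future work.

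A larger rate region for some traffic patterns need not save any hardware, because the fabric must be built for the worst pattern. We therefore ask a different question: \emph{does inter-flow coding lower the worst-case speedup, and by how much?} There is reason to doubt that it does. A packet that mixes two flows is useless to an output that wants only one of them, unless that output has overheard the right side information. A bad pattern can contain an output for every combination of demands.

We measure the worst case as a function of the output load. Let $s(K,\eta)$ be the speedup needed for all traffic with $K$ inputs, any number of outputs, input loads at most $1$ and output loads at most $\eta\in(0,1]$. Here arbitrary zero-error frame-based codes are allowed. Let $\sintra(K,\eta)$ be the same quantity for intra-flow coding. The benchmark, for $K\ge2$, is
\begin{equation}\label{eq:bench}
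\sintra(K,\eta)\ \ge\ \frac{\eta}{1-(1-\eta/K)^K}\ \ge\ 1+\frac{\eta}{4}.
\end{equation}
At $\eta=1$ the middle term tends to $e/(e-1)$ as $K$ grows. This bound is a known integrality gap for allocation problems \cite{feige,fv}, restated for switches in Section \ref{sec:intra}. Our results are the following.

\begin{enumerate}
\item We prove that $s(K,\eta)\le 1+2\eta^{3/2}$ for every $K$ (Theorem \ref{thm:upper}). Thus, as $\eta\to0$, inter-flow coding reduces the worst-case excess speedup by an unbounded factor. In our scheme, outputs deliberately skip packets that they want in order to overhear packets that they do not want.
\item We prove that $s(K,\eta)\ge 1+\eta^{3/2}/200$ for every $K\ge3$ (Theorem \ref{thm:lower}). Hence
\[
s(K,\eta)=1+\Theta(\eta^{3/2}),\quad\text{uniformly in }K\ge3.
\]
\item We prove that $s(K,1)<1.5819<e/(e-1)$ for every $K$ (Theorem \ref{thm:full}). The margin is small, but it does not vanish as the switch grows.
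\end{enumerate}

We also show that inter-flow coding gains nothing when each input carries at most one multicast flow besides its unicasts (Proposition \ref{prop:one}). In particular, the effect cannot be seen in the unicast and broadcast traffic studied in \cite{kim}.

The rest of the paper proceeds as follows. Section \ref{sec:prelim} gives the background and the model. Section \ref{sec:ecg} compares inter-flow coding with the enhanced conflict graph on particular patterns. Sections \ref{sec:upper} and \ref{sec:lower} prove the upper and lower bounds. Section \ref{sec:full} treats full load, and Section \ref{sec:conclusion} lists the questions that remain.

\section{Preliminaries}\label{sec:prelim}
We review related work on coding (Section \ref{sec:related}), the switch model (Sections \ref{sec:model} and \ref{sec:intra}) and polymatroids (Section \ref{sec:poly}). We write $[n]=\{1,\ldots,n\}$ and $x^+=\max(x,0)$.

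\subsection{Coding with side information}\label{sec:related}
Katti \etal \cite{katti} used XORs of overheard packets to raise the throughput of wireless networks. When the side information is given in advance, finding the best code is the index coding problem \cite{index}. Maddah-Ali and Niesen \cite{caching} showed that if each receiver may store a fixed fraction of all the data, then the delivery cost is bounded independently of the number of receivers. Lemma \ref{lem:repair} below is a form of their coded caching principle. It indexes packets by a product set and changes one coordinate per receiver, as in zigzag codes \cite{zigzag} and placement delivery arrays \cite{pda}. In a switch, however, side information is not free, since an output that overhears one input cannot hear any other.

Feige and Vondr\'ak \cite{fv} improved on the factor $1-1/e$ by a small constant for allocation problems with submodular utilities. Theorem \ref{thm:full} is similar in spirit and uses their fair contention resolution, although its gain comes from coding.

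\subsection{Multicast switch model}\label{sec:model}
We use the switch of \cite{kim}, with $K$ inputs and $N$ outputs. Rates are normalized by the line rate.

\begin{definition}[\textit{\textbf{Flows and Loads}}]
A \emph{flow} $(i,J)$ of rate $r_{iJ}$ enters at input $i$ and is \emph{wanted} by the outputs in its fanout set $J$. The load of input $i$ is $\sum_J r_{iJ}$. The load of output $j$ is
\[
\ell_j=\sum_i\delta_{ij},\qquad\text{where }\delta_{ij}=\sum_{J\ni j}r_{iJ}.
\]
\end{definition}

\begin{definition}[\textit{\textbf{Frame Code}}]
In a frame of length $F$, flow $(i,J)$ has $\lceil r_{iJ}F\rceil$ packets, which are symbols of a finite alphabet of size at least two. A \emph{frame code} serves them in $n$ \emph{steps}. In each step, every input sends one symbol, which is an arbitrary function of its own packets, and every output is connected to at most one input. The connections do not depend on the contents of the packets. After the last step, each output must be able to determine all the packets that it wants.
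\end{definition}

An output may store symbols that it does not want and discard them after decoding. Only wanted packets leave on the output line.

\begin{definition}[\textit{\textbf{Speedup}}]
The speedup $s(\mathbf r)$ of a rate vector $\mathbf r$ is the infimum of $n/F$ over all frame codes. The quantity $s(K,\eta)$ is the supremum of $s(\mathbf r)$ over all $N$ and all $\mathbf r$ with input loads at most $1$ and output loads at most $\eta$.
\end{definition}

The function $s(\mathbf r)$ is monotone and positively homogeneous. It therefore suffices to prove upper bounds for rational rates.

\subsection{Intra-flow coding}\label{sec:intra}
The enhanced conflict graph has a vertex $(i,J,j)$ of weight $r_{iJ}$ for every flow $(i,J)$ and every $j\in J$. Two vertices are adjacent if they share an output, or if they belong to different flows of one input. The speedup $\sintra(\mathbf r)$ needed with intra-flow coding is the least total weight of a family of stable sets that covers each vertex by its weight \cite{kim}. It is achieved by frame codes, so $s(\mathbf r)\le\sintra(\mathbf r)$.

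To verify (\ref{eq:bench}), suppose that $\eta/K=d/m$ is rational. Give each input $m$ flows of rate $1/m$, and create one output for every way of choosing $d$ flows at each input. The vertices have total weight $N\eta$. A stable set uses at most one flow per input and at most one vertex per output, so it has at most $N(1-(1-d/m)^K)$ vertices. This gives the first inequality, and other values of $\eta$ follow by approximation from below. The second inequality holds because $(1-\eta/K)^K\ge(1-\eta/2)^2$.

\subsection{Polymatroids}\label{sec:poly}
A \emph{polymatroid} on $[n]$ is a nondecreasing submodular set function $f$ with $f(\emptyset)=0$. Write $y(E)=\sum_{t\in E}y(t)$, and let $P(f)$ be the set of vectors $y\ge0$ with $y(E)\le f(E)$ for all $E$. We use three known facts.

\begin{itemize}
\item[(P1)] \emph{Shearer's inequality} \cite{shearer}. If a random set $R$ contains each element of $S$ with probability at least $\theta$, then $\Ex f(R)\ge\theta f(S)$. (Compare $f$ with a vector $y\in P(f)$ that has $y(S)=f(S)$.)
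\item[(P2)] \emph{Polymatroid union} \cite{edmonds}, \cite[Ch.~44]{schrijver}. Let $f_1,\ldots,f_k$ be polymatroids. The maximum of $\sum_a y_a([n])$, over $y_a\in P(f_a)$ with $\sum_a y_a(t)\le1$ for all $t$, equals $\min_E\{\sum_a f_a(E)+n-|E|\}$.
\item[(P3)] \emph{Rado's theorem for polymatroids} \cite{mcdiarmid}. Let sets $T_j\subseteq[n]$ and numbers $u_j\ge0$ satisfy $\sum_{j\in B}u_j\le f(\bigcup_{j\in B}T_j)$ for every index set $B$. Then there are vectors $y_j\ge0$ supported on $T_j$, with $y_j(T_j)=u_j$ and $\sum_j y_j\in P(f)$.
\end{itemize}

Entropy is measured in packets. Let $X_1,\ldots,X_n$ be random symbols, so that $H(X_t)\le1$, and let $X_E=(X_t)_{t\in E}$. For $C\subseteq[n]$ and a random variable $W$, define
\[
f^{C,W}(E)=|E\cap C|-H(X_{E\cap C}\mid X_{C\setminus E},W).
\]
This equals $|E\cap C|+H(X_{C\setminus E}\mid W)-H(X_C\mid W)$, which shows that it is a polymatroid. Since $|E\cap C|\ge H(X_{E\cap C}\mid X_{C\setminus E})$,
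\begin{equation}\label{eq:dual}
f^{C,W}(E)\ge I(W;X_C)-I(W;X_{C\setminus E}).
\end{equation}

\section{Conflict graphs and inter-flow coding}\label{sec:ecg}
The enhanced conflict graph assigns no value to a connection over which an output hears an unwanted flow. The following example shows that such a connection can be useful.

\begin{example}
Input 1 has flows $A$ and $B$, and input 2 has flows $C$ and $D$, all of rate $1/2$. There are four outputs, each wanting one flow from each input. This is the pattern of Section \ref{sec:intra} with $K=m=2$ and $d=1$, so intra-flow coding needs a speedup of at least $4/3$. Table \ref{tab:example} serves two packets of every flow in five steps, which is a speedup of $5/4$. Each output loses one packet to a collision, overhears one unwanted packet, and recovers the loss in the last step.
\end{example}

\begin{table}[t]
\centering
\caption{Symbols sent and heard in a $2\times4$ switch. Each output is named by the flows that it wants.}\label{tab:example}
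\begin{tabular}{|l|ccccc|}
\hline
Step&1&2&3&4&5\\
\hline
Input 1&$A_1$&$B_1$&$A_2$&$B_2$&$A_1\oplus B_1$\\
Input 2&$C_1$&$D_1$&$D_2$&$C_2$&$C_2\oplus D_2$\\
\hline
Output $AC$&$C_1$&$B_1$&$A_2$&$C_2$&$A_1\oplus B_1$\\
Output $BD$&$A_1$&$D_1$&$D_2$&$B_2$&$A_1\oplus B_1$\\
Output $AD$&$A_1$&$D_1$&$A_2$&$C_2$&$C_2\oplus D_2$\\
Output $BC$&$C_1$&$B_1$&$D_2$&$B_2$&$C_2\oplus D_2$\\
\hline
\end{tabular}
\end{table}

A gain of this kind requires two multicast flows at one input.

\begin{proposition}\label{prop:one}
\it If every input has at most one flow with more than one output, then $s(\mathbf r)=\sintra(\mathbf r)$.
\end{proposition}

The proof is in the appendix. It applies to the $2\times3$ pattern for which \cite{kim} found $\sintra(\mathbf r)=5/4$. Hence $s(K,1)\ge5/4$ for all $K\ge2$.

\section{An upper bound on speedup}\label{sec:upper}
We first outline the idea. If the inputs send their packets uncoded and in independent orders, an output of load $\eta$ loses $O(\eta^2)$ packets per step to collisions. Suppose that it spends a fraction $\beta$ of the steps listening to a random input, whatever is on offer. Coded caching can then repair the collisions of all outputs at a relative cost of $O(\eta^2/\beta)$. This sampling causes about $\beta\eta$ new losses per step. Most of them occur where there is no collision, and these turn out to be repairable at a relative cost of only $O(\beta\eta)$. The two costs balance at $\beta=\sqrt\eta$.

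\subsection{The uncoded round}
Let the rates be rational and the input loads be at most $1$. Ignore outputs of load zero. Fix a rational $\rho\in(0,1]$, and let $m$ be a common denominator of $\rho$ and the rates. Split the traffic of each input into $m$ \emph{streams} of rate $1/m$, adding streams wanted by no output if necessary. Output $j$ then wants $m\delta_{ij}$ of the streams of input $i$.

For each output $j$, take a finite set $\Omega_j$ with the uniform distribution, carrying three independent random variables:
\begin{itemize}
\item an input $\iota_j$, equal to $i$ with probability $\delta_{ij}/\ell_j$;
\item a bit $\xi_j$, equal to $1$ with probability $\beta_j=\min(1,\rho/\ell_j)$;
\item a uniformly random ordering of the inputs.
\end{itemize}
We choose $|\Omega_j|$ so that all counts below are integers. Let $\Omega=\prod_j\Omega_j$ and $F=m^K|\Omega|$.

The first round has one step for every pair $(u,z)\in[m]^K\times\Omega$. In this step, input $i$ sends a new packet $P_i(u,z)$ of its stream $u_i$. Thus all $F/m$ packets of each stream are sent once. Output $j$ evaluates its three random variables at $z_j$. If $\xi_j=1$, or if it wants none of the $K$ packets, it connects to $\iota_j$. Otherwise it connects to the first input in its ordering whose packet it wants.

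The remaining steps are \emph{repair steps}, and they come in batches. A \emph{batch of width $R$} has one step for every $(q,z)\in[R]\times\Omega$. In step $(q,z)$, output $j$ connects to $\iota_j(z_j)$. All inputs transmit simultaneously, and each may divide $[R]$ into smaller batches in its own way.

\subsection{Repairing missed packets}
\begin{lemma}\label{lem:repair}
\it Fix an input $i$ and a set $L\subseteq[m]^K$. For each output $j$, let $G_j\subseteq\{\iota_j=i\}\subseteq\Omega_j$ be such that $j$ has heard $P_i(u,z)$ whenever $u\in L$ and $z_j\in G_j$. Let $D_j\subseteq L\times\Omega_j$ satisfy $|D_j|\le R|G_j|$. Then, in one batch of width $R$, input $i$ can deliver to every output $j$ all packets $P_i(u,z)$ with $(u,z_j)\in D_j$.
\end{lemma}
\begin{IEEEproof}
Choose injections $\phi_j:D_j\to[R]\times G_j$. Write $z[j\leftarrow v]$ for $z$ with its $j$th coordinate replaced by $v$. In step $(q,z)$, input $i$ sends
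\[
\bigoplus_{(j,u,v):\ \phi_j(u,v)=(q,z_j)}P_i(u,z[j\leftarrow v]).
\]
The sum has at most one term for each output.

Suppose that $(u,z'_j)\in D_j$. Put $(q,g)=\phi_j(u,z'_j)$ and $z=z'[j\leftarrow g]$. Since $g\in G_j$, output $j$ is connected to $i$ in step $(q,z)$. Its own term in that step is $P_i(u,z')$. The term of any other output changes a different coordinate of $z$, so the $j$th coordinate of its index is still $g$. Output $j$ has therefore heard all the other terms, and can cancel them.
\end{IEEEproof}

We apply the lemma twice. For $x>0$, define
\[
d_\rho(x)=\left(\frac{x+\rho}{2}-\frac{\rho^2}{x^2}\right)^+.
\]

\begin{proposition}\label{prop:scheme}
\it The uncoded round can be followed by $2\rho F$ repair steps so that every output $j$ obtains at least a fraction $1-d_\rho(\ell_j)$ of each stream that it wants.
\end{proposition}
\begin{IEEEproof}
We use two batches, each of width $\rho m^K$.

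\emph{First batch.} An \emph{$i$-line} is a subset of $[m]^K$ obtained by fixing all coordinates except the $i$th. Input $i$ assigns width $R=\rho m$ to each of its $m^{K-1}$ lines. Call an $i$-line $L$ \emph{free} for output $j$ if $j$ wants none of the $K-1$ fixed streams. If $L$ is not free for $j$, put $G_j=D_j=\emptyset$.

If $L$ is free, take $G_j=\{\iota_j=i\}$. On this line, $j$ can want a packet only from input $i$. Both cases of the connection rule therefore select $i$ when $z_j\in G_j$, as Lemma \ref{lem:repair} requires. Let $D_j$ consist of the pairs $(u,v)\in L\times\Omega_j$ such that $j$ wants stream $u_i$ and $\xi_j(v)=1$. Then
\[
|D_j|=m\delta_{ij}\beta_j|\Omega_j|\le\rho m\frac{\delta_{ij}}{\ell_j}|\Omega_j|=R|G_j|.
\]
After this batch, every output has each wanted packet that was the only one it wanted in its step of the uncoded round.

Now fix a stream wanted by $j$, and choose one of its packets uniformly. Let $M$ be the number of other packets that $j$ wanted in the same step. Then $M$ depends only on $u$, and $\Ex M\le\ell_j$. The packet is not missing if $M=0$. Given a value $M\ge1$, it is missing with probability at most
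\[
\beta_j+(1-\beta_j)\frac{M}{M+1}\le\frac{1+\beta_j}{2}M.
\]
So the missing fraction of the stream is at most $\ell_j(1+\beta_j)/2$. Whether a packet is missing depends only on $(u,z_j)$.

\emph{Second batch.} Input $i$ applies Lemma \ref{lem:repair} with $L=[m]^K$, $R=\rho m^K$ and $G_j=\{\iota_j=i,\ \xi_j=1\}$. Output $j$ may request
\[
R|G_j|=(m\delta_{ij})\cdot\frac{\rho\beta_j}{\ell_j}\cdot m^{K-1}|\Omega_j|
\]
pairs. A stream corresponds to $m^{K-1}|\Omega_j|$ pairs, so this covers a fraction $\rho\beta_j/\ell_j$ of each of the $m\delta_{ij}$ wanted streams. The fraction still missing is at most
\[
\left(\frac{\ell_j(1+\beta_j)}{2}-\frac{\rho\beta_j}{\ell_j}\right)^+.
\]
For $\ell_j\ge\rho$ this equals $d_\rho(\ell_j)$. For $\ell_j<\rho$ it equals $(\ell_j-\rho/\ell_j)^+=0$.
\end{IEEEproof}

\begin{theorem}\label{thm:upper}
\it For every $K$ and every $\eta\in(0,1]$,
\[
s(K,\eta)\le1+2\eta^{3/2}.
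\]
The only coding operation needed is the XOR.
\end{theorem}
\begin{IEEEproof}
Take a rational $\rho\in[\eta^{3/2},1]$. Then $\rho^2/\eta^2\ge\max(\eta,\rho)$, so $d_\rho(\eta)=0$. Since $d_\rho$ is nondecreasing, Proposition \ref{prop:scheme} delivers every wanted packet in $(1+2\rho)F$ steps. Take the infimum over $\rho$.
\end{IEEEproof}

\section{A lower bound on speedup for arbitrary codes}\label{sec:lower}
In this section we show that no frame code improves on the exponent in Theorem \ref{thm:upper} when there are three inputs.

\begin{theorem}\label{thm:lower}
\it For every $K\ge3$ and every $\eta\in(0,1]$,
\[
s(K,\eta)\ge1+\eta^{3/2}/200.
\]
\end{theorem}

In a general code, no symbol need belong to a single flow, so it is not clear what a collision is. We first assign the steps fractionally to flows, and then bound the number of collisions that the code can repair.

\subsection{The traffic pattern}
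Let $k=\lceil3/\eta\rceil$, so that $3\le k\le4/\eta$. Each of three inputs has $k$ flows of rate $1/k$, and any further inputs are idle. The outputs are the triples $o=(o_1,o_2,o_3)\in[k]^3$, and $o$ wants flow $o_i$ of input $i$. Every output has load $3/k\le\eta$.

Fix a frame code with $n$ steps and $w=\lceil F/k\rceil$ packets per flow. Let the packets be independent and uniform, and put
\[
\Delta=n-kw,\qquad\theta=\frac1{4\sqrt k}.
\]
Consider one input. Let $W_a$ be the content of its flow $a$, and let $X_t$ be the symbol that it sends in step $t$. An output that wants $W_a$ can compute it from the symbols heard from this input alone, as one sees by fixing the data of the other inputs. In particular $H(X_{[n]})=kw$. Hence $\Delta\ge0$ and, for every $E\subseteq[n]$,
\begin{equation}\label{eq:red}
H(X_E\mid X_{E^c})\ge kw-(n-|E|)=|E|-\Delta.
\end{equation}

\subsection{Assigning steps to flows}
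\begin{definition}[\textit{\textbf{Core}}]
The \emph{core} $C_a$ of flow $a$ is the set of steps in which at most $\theta k^2$ of the $k^2$ outputs that want $a$ are not connected to its input.
\end{definition}

\begin{lemma}\label{lem:core}
\it For every flow $a$, $I(W_a;X_{C_a})\ge w-\Delta/\theta$.
\end{lemma}
\begin{IEEEproof}
Let $f=f^{[n],W_a}$. Choose uniformly an output that wants $a$, and let $R$ be the set of steps in which it is not connected to the input. For each choice, $X_{R^c}$ determines $W_a$, so (\ref{eq:red}) gives $f(R)\le\Delta$. Each step outside $C_a$ lies in $R$ with probability greater than $\theta$. By (P1), $f(C_a^c)\le\Delta/\theta$. By (\ref{eq:dual}), $f(C_a^c)\ge w-I(W_a;X_{C_a})$.
\end{IEEEproof}

Put $f_a=f^{C_a,W_a}$. Every vector in $P(f_a)$ is supported on $C_a$.

\begin{lemma}\label{lem:weights}
\it There are vectors $y_a\in P(f_a)$ whose sum $\mu=\sum_a y_a$ satisfies $\mu(t)\le1$ for all $t$, and
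\[
\sum_t(1-\mu(t))\le(1+k/\theta)\Delta.
\]
\end{lemma}
\begin{IEEEproof}
The $W_a$ are independent, so for every $E$,
\[
\sum_a I(W_a;X_{E^c})\le H(X_{E^c})\le n-|E|.
\]
By (\ref{eq:dual}) and Lemma \ref{lem:core}, $f_a(E)\ge w-\Delta/\theta-I(W_a;X_{E^c})$. Summing over $a$ gives
\[
\sum_a f_a(E)+n-|E|\ge kw-k\Delta/\theta=n-(1+k/\theta)\Delta.
\]
The claim follows from (P2).
\end{IEEEproof}

We regard $y_a(t)$ as the share of step $t$ owned by flow $a$. The next lemma limits how much of these shares a group of outputs can jointly miss. Its role is like that of the acyclic subgraph bound in index coding \cite{index}.

\begin{lemma}\label{lem:group}
\it Let $A\subseteq[k]$, and for each $a\in A$ choose an output that wants flow $a$. Let $E_a$ be the set of steps of $C_a$ that lie in no $C_{a'}$ with $a'\in A\setminus\{a\}$, and in which no chosen output is connected to the input. Then
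\[
\sum_{a\in A}y_a(E_a)\le\Delta.
\]
\end{lemma}
\begin{IEEEproof}
The sets $E_a$ are disjoint. Let $E$ be their union. For every $a\in A$, the symbols $X_{E^c}$ determine $W_a$, and $C_a\setminus E_a\subseteq E^c$. Therefore
\begin{align*}
H(X_E\mid X_{E^c})&\le\sum_{a\in A}H(X_{E_a}\mid X_{C_a\setminus E_a},W_a)\\
&=|E|-\sum_{a\in A}f_a(E_a).
\end{align*}
Now use (\ref{eq:red}) and $y_a\in P(f_a)$.
\end{IEEEproof}

\subsection{Counting collisions}
We restore the index of the input, and write $C_{ia}$, $y_{ia}$ and $\mu_i$. Let $h_i(t)$ be the number of cores of input $i$ that contain $t$. Lemma \ref{lem:group} is useful only in steps where $h_i(t)$ is small, and a collision involves two inputs. This is the reason for having three.

\begin{lemma}\label{lem:sparse}
\it In every step $t$, at least two of the three inputs have $h_i(t)\le2\theta k$.
\end{lemma}
\begin{IEEEproof}
Let $i\ne i'$, $h=h_i(t)$ and $h'=h_{i'}(t)$. There are $hh'k$ outputs $o$ with $t\in C_{io_i}\cap C_{i'o_{i'}}$. Each of them is disconnected from $i$ or from $i'$. By the definition of a core, $hh'k\le(h+h')\theta k^2$. Hence $\min(h,h')\le2\theta k$.
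\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem \ref{thm:lower}]
An \emph{$i$-row} is a set of $k$ outputs that differ only in coordinate $i$. It has one output for each flow of input $i$. Let $g_i(t,o)$ be the number of outputs in the $i$-row through $o$ that are connected to $i$ in step $t$.

Fix $i$ and an $i$-row. Put each flow of input $i$ into $A$ independently with probability $q=1/(2\sqrt k)$, and apply Lemma \ref{lem:group} to the corresponding outputs of the row. Suppose that an output $o$ of the row is not connected to $i$ in a step $t\in C_{io_i}$. Then $t\in E_{o_i}$ provided that $A$ contains $o_i$ and avoids a certain set of at most $h_i(t)+g_i(t,o)$ other flows. This has probability at least
\[
\pi_i(t,o)=q\bigl(1-q\,h_i(t)-q\,g_i(t,o)\bigr)^+.
\]
Take expectations, and sum over all $3k^2$ rows. We obtain
\begin{equation}\label{eq:sum}
\sum_t\Phi(t)\le3k^2\Delta,\qquad\Phi(t)=\sum_{(i,o)}y_{io_i}(t)\,\pi_i(t,o),
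\end{equation}
where the last sum runs over the pairs $(i,o)$ such that $o$ is not connected to $i$ in step $t$.

Fix $t$. By Lemma \ref{lem:sparse} and symmetry, assume that $h_1(t)$ and $h_2(t)$ are at most $2\theta k$. Every output $o=(a,b,c)$ is disconnected from input 1 or from input 2. Since all shares are at most $1$, it contributes at least
\[
y_{1a}(t)\,y_{2b}(t)\,q\bigl(1-q\,[\,2\theta k+g_1(t,o)+g_2(t,o)\,]\bigr)
\]
to $\Phi(t)$. Fix $a$ and $b$ with $y_{1a}(t)y_{2b}(t)>0$, so that $t\in C_{1a}\cap C_{2b}$. The sum of $g_1(t,o)$ over $c$ counts the outputs with second coordinate $b$ that are connected to input 1. Since $t\in C_{2b}$, it is at most $\theta k^2$. Likewise, the sum of $g_2(t,o)$ over $c$ is at most $\theta k^2$. Summing over $c$, and then over $a$ and $b$, gives
\[
\Phi(t)\ge\mu_1(t)\mu_2(t)\,kq(1-4\theta kq)=\frac{\sqrt k}{4}\mu_1(t)\mu_2(t).
\]
Whichever two inputs were used, it follows that
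\[
\Phi(t)\ge\frac{\sqrt k}{4}\Bigl(1-\sum_{i=1}^3(1-\mu_i(t))\Bigr).
\]
By (\ref{eq:sum}) and Lemma \ref{lem:weights},
\[
n-3(1+4k^{3/2})\Delta\le12k^{3/2}\Delta.
\]
As $k\ge3$, this gives $n\le25k^{3/2}\Delta\le200\,\eta^{-3/2}\Delta$. Finally, $n/F\ge n/(kw)\ge1+\Delta/n$.
\end{IEEEproof}

\section{Speedup for 100\% throughput}\label{sec:full}
At $\eta=1$, Theorem \ref{thm:upper} gives only a speedup of $3$. However, a small random subset of the inputs typically presents a light load to an output. We let such a subset run the scheme of Section \ref{sec:upper} while the other inputs use intra-flow coding. If an output's load is concentrated on a few inputs, then the load from the subset fluctuates. In that case there are also fewer collisions, and this compensates.

\begin{theorem}\label{thm:full}
\it For every $K$, $s(K,1)<1.5819$. Linear codes suffice.
\end{theorem}
\begin{IEEEproof}
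Let the rates be rational. By adding inputs that carry one unicast each, we may assume that every output has load exactly $1$. Set
\[
p=0.03,\qquad\rho=0.005,\qquad\tau=0.0316.
\]
By the inequality of arithmetic and geometric means, for every $x>0$,
\[
0.47x+\frac{\rho^2}{x^2}\ge3(0.235^2\rho^2)^{1/3}>0.0333>\frac\rho2+0.97\tau.
\]
Rearranging and taking positive parts gives
\begin{equation}\label{eq:linear}
d_\rho(x)\le(1-p)(x-\tau)^+.
\end{equation}

\emph{The scheme.} Split each input into $m$ streams as before, and encode each stream with a long maximum distance separable (MDS) code over a field of characteristic two. Every packet used below is a new symbol of the codeword of its stream.

Divide the $n$ steps into blocks of equal length. In a block, each input is independently \emph{mixing} with probability $p$, and \emph{plain} otherwise. A plain input selects one of its streams uniformly and sends it throughout the block. The mixing inputs run the scheme of Proposition \ref{prop:scheme} among themselves, repeated to fill the block. All quantities are rational, so a finite list of blocks of suitable length realizes this distribution exactly.

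An output that wants a stream selected by a plain input spends the block on such streams. Otherwise it follows the schedule of the mixing inputs. Its choice does not affect any other output.

Fix an output $j$ and write $\delta_i=\delta_{ij}$, so that $\sum_i\delta_i=1$. The fraction of blocks in which it follows the mixing inputs is
\[
Q=\prod_i\bigl(1-(1-p)\delta_i\bigr).
\]

\emph{Service from plain inputs.} The other blocks can be divided so that each wanted stream receives $(1-Q)n/m$ steps. This is fair contention resolution \cite{fv}, and we recall the argument. The ratio $(1-\prod_i(1-\alpha_i))/\sum_i\alpha_i$ is nonincreasing in each $\alpha_i\in[0,1]$, because its partial derivative has the sign of
\[
\Bigl(1+\sum_{i'\ne i}\alpha_{i'}\Bigr)\prod_{i'\ne i}(1-\alpha_{i'})-1\le0.
\]
At $\alpha_i=(1-p)\delta_i$ the ratio is $(1-Q)/(1-p)$. Consider a set $S$ of wanted streams, of which $s_i\le m\delta_i$ are at input $i$. The fraction of blocks in which a plain input offers a member of $S$ is
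\[
1-\prod_i\Bigl(1-(1-p)\frac{s_i}{m}\Bigr)\ge(1-Q)\frac{|S|}{m}.
\]
Hall's theorem now gives the required division.

\emph{Service from mixing inputs.} Let $Z$ be the sum of $\delta_i$ over the mixing inputs, and put $v=(1-p)^2\sum_i\delta_i^2\in[0,1]$. Then $Z$ has mean $p$ and variance $pv/(1-p)$. Since $(Z-\tau)^+\le(Z-p)^2/(4(\tau-p))$,
\begin{equation}\label{eq:var}
(1-p)\,\Ex(Z-\tau)^+\le\frac{pv}{4(\tau-p)}.
\end{equation}
Fix a wanted stream at input $i$, and condition on $i$ being mixing. The load from the mixing inputs is $\delta_i+Z'$, where $Z'$ is the part of $Z$ due to the other inputs. The event $\mathcal M$ that $j$ follows the mixing inputs now has probability $Q/(1-(1-p)\delta_i)$. By (\ref{eq:linear}),
\[
1-d_\rho(\delta_i+Z')\ge1-(1-p)\delta_i-(1-p)(Z'-\tau)^+.
\]
The conditioning does not change the law of $Z'$, and $Z'\le Z$. So (\ref{eq:var}) gives
\[
\Ex\bigl[\mathbf 1_{\mathcal M}\,(1-d_\rho(\delta_i+Z'))\bigr]\ge Q-\frac{pv}{4(\tau-p)}.
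\]
By Proposition \ref{prop:scheme}, output $j$ obtains in this way at least $p'n/m$ times this quantity in packets of the stream, where $p'=p/(1+2\rho)=3/101$.

\emph{Total service.} Output $j$ thus obtains at least $\gamma n/m$ distinct code symbols of each wanted stream, where
\[
1-\gamma=(1-p')Q+\frac{pp'v}{4(\tau-p)}\le\frac{98}{101}Q+0.14v.
\]
From $\ln(1-x)\le-x-x^2/2$ and the convexity of the exponential,
\[
Q\le e^{-0.97}e^{-v/2}\le e^{-0.97}(1-0.39v).
\]
The number $c=\frac{98}{101}e^{-0.97}$ lies between $0.36782$ and $0.36783$. Since $0.39c>0.14$, we get $1-\gamma\le c$, and so $\gamma>0.63217$. This holds for every output. Each MDS code can therefore carry $0.63217\,n/m$ packets, and the speedup is at most $1/0.63217<1.58186$.
\end{IEEEproof}

By (\ref{eq:bench}), it follows that $s(K,1)<\sintra(K,1)-10^{-4}$ for all sufficiently large $K$.

\section{Conclusion}\label{sec:conclusion}
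Coding across flows lowers the speedup that a large multicast switch must provide for its worst traffic. With three or more inputs and output load at most $\eta$, the optimal excess speedup has order $\eta^{3/2}$. Schedules built from stable sets of the enhanced conflict graph need an excess of order at least $\eta$. At full load, inter-flow coding goes below $e/(e-1)$ uniformly in the switch size.

Three questions remain. The worst-case speedup at full load, over all switch sizes, is only located between $1.25$ and $1.5819$. Our lower bound of order $\eta^{3/2}$ uses three inputs, and we have not determined the exponent for two. Finally, our schemes need the rates in advance and use frames of length exponential in $K$ and $N$. It would be useful to know how much of the gain survives with short frames or with online scheduling.

\appendix[Proof of Proposition \ref{prop:one}]
\begin{IEEEproof}
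Take a frame code with $n$ steps and frame length $F$, and let the packets be independent and uniform. Fix an input. Let $W_0$ be the content of its multicast flow and $W_j$ that of its unicast to output $j$; any of these may be empty. Let $T_j$ be the set of steps in which $j$ is connected to this input.

The function $f(E)=H(X_E\mid W_0)$ is a polymatroid. The symbols $X_{T_j}$ determine $W_j$, and the flows are independent. Hence, for every set $B$ of outputs,
\[
\sum_{j\in B}H(W_j)\le f\Bigl(\bigcup_{j\in B}T_j\Bigr).
\]
By (P3), there are vectors $y_j\ge0$ supported on $T_j$, with $y_j(T_j)=H(W_j)$ and $y=\sum_j y_j\in P(f)$. In particular, $y(t)\le1$ for all $t$.

Give a fraction $y_j(t)$ of step $t$ to the unicast to $j$, and the remaining fraction $1-y(t)$ to the multicast. Every unicast is fully served. An output $j$ that wants the multicast receives it for a total time of
\[
|T_j|-y(T_j)\ge H(X_{T_j})-H(X_{T_j}\mid W_0)=H(W_0).
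\]
Do this at every input, and take a common refinement of the divisions of each step. In each piece, every input serves at most one flow and every output hears at most one input, so the vertices served form a stable set. These stable sets have total weight $n$, and they cover each vertex $(i,J,j)$ with weight at least $r_{iJ}F$. Thus $\sintra(\mathbf r)\le n/F$, and so $\sintra(\mathbf r)\le s(\mathbf r)$. The reverse inequality was noted in Section \ref{sec:intra}.
\end{IEEEproof}

\end{document}
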